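# The Cost of Optimal Exploration is the Prefactor of the Error Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In pure exploration for linear bandits, the set of candidate arms $\mathcal Z\subset\mathbb R^d$ is often available only through an argmax oracle. Li, Jamieson and Jain reach the optimal error exponent with this oracle and a second one that samples a Gaussian conditioned on a rare event. Simulating the second oracle by rejection takes exponentially many argmax calls. We determine what a given number of argmax calls can achieve. Suppose that some fixed allocation, unknown to the learner, errs with probability at most $me^{-\tau T}$ at every budget $T$. We attain the exponent $(1-\epsilon)\tau$ with $m$ calls, up to factors polynomial in $d$, $1/\epsilon$ and logarithms. This holds for posterior convergence and for a $\delta$-correct stopping rule. The algorithm uses only unconditioned Gaussian samples and computes no projection. The best arm may have exponentially many neighbors. We also prove two converses. Every instance can be enlarged, changing its trade-off between $m$ and $\tau$ by at most a constant factor, so that no $\delta$-correct algorithm beats that trade-off by more than a constant factor. On an explicit family, the linear dependence on $m$ is sharp.

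## 1 Introduction

A pure exploration linear bandit consists of measurements $\mathcal X\subset\mathbb R^d$, candidates $\mathcal Z\subset\mathbb R^d$ and an unknown parameter $\theta_*$. The learner collects noisy values of $x^\top\theta_*$ in order to find $z_*=\arg\max_{z\in\mathcal Z}z^\top\theta_*$. The best exponential rate at which evidence can accumulate is a known constant $\tau^*$ [22, 10, 8]. The classical algorithms that attain it project onto one halfspace per candidate, which is impossible when $\mathcal Z$ is a set of paths or matchings. Thompson sampling handles such sets easily, because it only draws a Gaussian vector and passes it to an argmax routine.

Li, Jamieson and Jain [18] asked whether these two operations suffice for optimal exploration. Their algorithm PEPS attains $\tau^*$, but it samples a Gaussian *conditioned on the current leader being wrong*. That event becomes exponentially rare as the precision grows, and their analysis does not charge for producing it. They also left open the design of a projection-free stopping rule. Kone, Jourdan and Kaufmann [17] later gave one, calibrated with more than $1/\delta$ posterior draws. The cost of optimality therefore remained exponential in the number of measurements.

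We charge for every call and ask: *which exponent can be attained on a given instance with a given number of argmax calls?*

The answer can be read off the error curves of fixed allocations. If one such curve lies below $me^{-\tau T}$, then about $m$ calls buy the exponent $\tau$. Two facts drive the result. First, a population of branching Gaussian particles can certify the exponent of an allocation, and its size is governed by the prefactor $m$. Second, the expected size is a convex function of the allocation. A population that grows too large therefore shows how to improve the allocation, and we only pay for the prefactor of the best one.

### 1.1 Problem Setting and Notation

The sets $\mathcal X$ and $\mathcal Z$ are finite, $|\mathcal Z|\ge2$, and $\mathcal X$ spans $\mathbb R^d$ and does not contain $0$. The parameter space is $\Theta=\mathbb R^d$ and $z_*$ is unique. Measuring $x$ returns $x^\top\theta_*$ plus independent $\mathcal N(0,1)$ noise. The learner is given $\mathcal X$ as a list. It sees $\mathcal Z$ only through **calls** to an oracle $\mathrm{ARGMAX}(q)\in\arg\max_{z\in\mathcal Z}z^\top q$. Arithmetic on reals is exact.

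An algorithm is **$\delta$-correct** if it outputs a wrong arm with probability at most $\delta$, for every such $\mathcal Z$ and $\theta_*$ and every tie-breaking rule of the oracle. We write $N$ for its number of measurements and $Q$ for its number of calls. We set $N=\infty$ if it never stops.

**Notation.** For $w\in\mathbb R_{\ge0}^{\mathcal X}$ let $A(w)=\sum_xw_xxx^\top$ and $|w|=\sum_xw_x$. The simplex is $\triangle_{\mathcal X}$, and $\|v\|_A^2=v^\top Av$. As in [18], we use the $G$-optimal design $\lambda^G$. It satisfies $\|x\|^2_{A(\lambda^G)^{-1}}\le d$ for all $x\in\mathcal X$ [16], so
$$A(w)\preceq d\,|w|\,A(\lambda^G).\tag{1}$$
The alternative set and the optimal exponent are
$$\Theta^c_{z_*}=\{\theta:\exists z\ne z_*,\ z^\top\theta\ge z_*^\top\theta\},\qquad \tau^*=\max_{\lambda\in\triangle_{\mathcal X}}\inf_{\theta\in\Theta^c_{z_*}}\tfrac12\|\theta-\theta_*\|^2_{A(\lambda)}.$$
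We put $\rho^*=1/(2\tau^*)$. Throughout, $g\sim\mathcal N(0,I_d)$, and $c,C$ are positive universal constants.

## 2 Motivating Our Approach

For a fixed allocation $\lambda$ with $A(\lambda)\succ0$ and a real budget $T>0$, the error probability of least squares is
$$\mathrm{err}_\lambda(T)=\mathbb P\big(\theta_*+(TA(\lambda))^{-1/2}g\in\Theta^c_{z_*}\big).$$
For $m\ge2$ define the **exponent at prefactor $m$**:
$$\tau(m)=\sup_{\lambda\in\triangle_{\mathcal X}:\,A(\lambda)\succ0}\ \inf_{T>0}\ \frac1T\log\frac{m}{\mathrm{err}_\lambda(T)}.$$
This is the supremum of those $\tau$ for which some allocation has $\mathrm{err}_\lambda(T)\le me^{-\tau T}$ at all budgets. It is nondecreasing in $m$, and letting $T\to\infty$ shows that $\tau(m)\le\tau^*$.

If $\theta$ has a unique best arm $z_\theta$, put $y_z=(z-z_\theta)/\big((z_\theta-z)^\top\theta\big)$ for $z\ne z_\theta$, and
$$h_\theta(v)=\max\Big\{0,\max_{z\ne z_\theta}y_z^\top v\Big\},\qquad R_\theta(A)=\max_{z\ne z_\theta}\|y_z\|_{A^{-1}}.$$
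The function $h_\theta$ is convex and positively homogeneous, hence subadditive. The $\|\cdot\|_A$-distance from $\theta$ to its alternative set is $1/R_\theta(A)$. Following [14], let
$$\gamma^*=\inf_{\lambda\in\triangle_{\mathcal X}:\,A(\lambda)\succ0}\big(\mathbb E\,h_{\theta_*}(A(\lambda)^{-1/2}g)\big)^2$$
be the Gaussian-width complexity.

**Proposition 1.**

(a) On every instance, $c\,(\rho^*+\gamma^*/\log m)\le 1/\tau(m)\le C\,(\rho^*+\gamma^*/\log m)$.

(b) If at most $m$ edges of $\mathrm{conv}(\mathcal Z)$ meet at $z_*$, then $\tau(m)=\tau^*$.

(c) Let $\mathcal X$ be the standard basis and $\mathcal Z\subset\{0,1\}^d$. Let $\Delta>0$ and let $r$ be a positive integer. Suppose every $z$ has gap at least $\Delta\|z-z_*\|_1$. Suppose also that for each coordinate, some arm of gap at most $r\Delta$ differs from $z_*$ there. Then $\tau(m)=\tau^*$ for $m=(2d)^{r^2}$.

For example, consider the perfect matchings of $K_{n,n}$, with weights in $[2,3]$ on one matching and in $[0,1]$ elsewhere. The best arm has at least $(n-1)!$ neighbors. By (c), a prefactor polynomial in $n$ already gives the exact exponent $\tau^*$.

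Our first result shows that $\tau(m)$ limits what $m$ calls can do, for every measurement set and near every instance.

**Theorem 1.** For every instance $(\mathcal X,\mathcal Z,\theta_*)$ there is a finite $\mathcal Z'\supseteq\mathcal Z$ with the same best arm such that the following hold for all $m\ge2$.

1. The exponents $\tau'(m)$ of $(\mathcal X,\mathcal Z',\theta_*)$ satisfy $c\,\tau(m)\le\tau'(m)\le\tau(m)$.
2. For $\delta\le1/16$, every $\delta$-correct algorithm with $\mathbb EQ\le m$ on $(\mathcal X,\mathcal Z',\theta_*)$ has $\mathbb EN\ge c\log(1/\delta)/\tau(m)$ there.

On one family the constants can be made sharp.

**Theorem 2.** Let $0<\epsilon\le1/30$ and $d\ge1+\epsilon^{-3}$. There is an instance, with $\mathcal X$ the standard basis, on which the following holds for all $2\le m\le2^{(d-1)/2}$ and $\delta\le e^{-1/\epsilon}$. Every $\delta$-correct algorithm with $\mathbb EN\le(1+\epsilon)\log(1/\delta)/\tau(2m)$ has $\mathbb EQ\ge\epsilon\,m^{1-24\epsilon}$.

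To match these bounds we replace the rare event by a moment generating function. For $A\succ0$ and $B_t\sim\mathcal N(0,tA^{-1})$, let
$$F_{\theta,A}(t)=\mathbb E\,e^{h_\theta(B_t)-t/2}.$$
Keeping only one $y_z$ in the definition of $h_\theta$ gives
$$F_{\theta,A}(t)\ge e^{t(R_\theta(A)^2-1)/2}.\tag{2}$$
So a moderate value of $F$ at a moderate time certifies that no alternative is much closer than distance $1$. Conversely, an allocation with prefactor $m$, suitably scaled, has $F(t)\le1+m\sqrt{2\pi t}$. The task is to estimate $F$ cheaply while it is small, and to improve the allocation as soon as it is not.

## 3 Best Arm Identification Through Splitting

The inputs are $m\ge2$ and $0<\epsilon\le1/30$. They determine
$$S=\frac4\epsilon\log\frac{48m}\epsilon,\quad M=4m\sqrt S,\quad D=2\sqrt{d/\epsilon},\quad J=\lceil16D^2d^2S\rceil,\quad\kappa=S/J,$$
$$K=8J,\qquad L=2KD^2,\qquad I=\lfloor L^2\log|\mathcal X|\rfloor+1.$$
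All of these except $M$ are polynomial in $d$, $1/\epsilon$, $\log m$ and $\log|\mathcal X|$. The subroutines below are only applied to estimates $\theta$ that have a density, so $z_\theta$ is almost surely unique.

**Argmax Oracle.** For $s>0$, the call $\mathrm{ARGMAX}(\theta+v/s)$ returns $z_\theta$ if $s>h_\theta(v)$, and another arm if $s<h_\theta(v)$. Given a shift $U\in(0,1)$, define the **level**
$$\ell(v)=\min\{s\in\{U,U+1,U+2,\dots\}:s>h_\theta(v)\}.$$
Unless $h_\theta(v')$ lies on this grid, stepping up or down from $\ell(v)$ finds $\ell(v')$ in at most $|\ell(v')-\ell(v)|+2$ calls. The exception has probability zero in our algorithm.

**Sampling by splitting.** Particles take Gaussian steps. They multiply when they approach the alternative set and tend to die when they move away.

> **Algorithm 1:** $\mathrm{SPLIT}(\theta,A,j)$
> 1. Draw $U$ uniformly from $(0,1)$. Let $P_0$ consist of one particle at $0$.
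> 2. For $i=1,\dots,j$ and independently for each $v\in P_{i-1}$:
>    - Draw $\xi\sim\mathcal N(0,\kappa A^{-1})$. Put $v'=v+\xi$ and $W=e^{\ell(v')-\ell(v)-\kappa/2}$.
>    - Add $\nu\in\{\lfloor W\rfloor,\lceil W\rceil\}$ copies of $v'$ to $P_i$, where $\nu$ has conditional mean $W$.
> 3. Return the functional $Y(f)=\frac{e^U}{e-1}\sum_{v\in P_j}f(v)$.

With $t=j\kappa$, the variable $Y(f)$ is unbiased for $\mathbb E[f(B_t)e^{h_\theta(B_t)-t/2}]$. We use it to estimate $F_{\theta,A}(t)$ and the **gains**
$$G_x(t)=\mathbb E\Big[e^{h_\theta(B_t)-t/2}\Big(\frac{(x^\top B_t)^2}{t}-\|x\|^2_{A^{-1}}\Big)\Big].$$
These are centered, reweighted versions of the gains $(x^\top(\theta_t-\hat\theta_t))^2$ of PEPS.

> **Algorithm 2:** $\mathrm{CHECK}(\theta,A,\mu,\eta)$
> 1. Call the oracle at $\theta$ and at the $2d$ points $\theta\pm A^{-1/2}e_i/D$. If the answers are not all equal, return ABORT.
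> 2. For $j=1,\dots,J$:
>    - From fresh runs of $\mathrm{SPLIT}(\theta,A,j)$, form the estimates $\hat F$ and $\hat G_x$ specified in Appendix C.4.
>    - If $\hat F>3\mu$, return the gains $(\hat G_x)_{x\in\mathcal X}$.
> 3. Return PASS.

**Update for $\lambda$.** As in [8, 18], the allocation is learned by exponential weights.

> **Algorithm 3:** $\mathrm{DESIGN}(\theta,n,\eta)$
> 1. Let $\lambda$ be uniform on $\mathcal X$. Repeat $I$ times:
>    - Put $w=n((1-\epsilon)\lambda+\epsilon\lambda^G)$ and run $\mathrm{CHECK}(\theta,A(w),M,\eta/I)$.
>    - On PASS return $w$. On ABORT return FAIL.
>    - Otherwise update $\lambda_x\propto\lambda_x\exp\big(n\hat G_x/(ML^2)\big)$.
> 2. Return FAIL.

**Taking measurements.** The routine $\mathrm{PULL}(w)$ finds a basic optimal solution $w'$ of the linear program $\min\{|w'|:w'\ge0,\ A(w')=A(w)\}$. This solution has at most $d^2$ nonzero entries. The routine measures each $x$ exactly $\lceil w'_x\rceil$ times and returns the least squares estimate from this batch. It uses at most $|w|+d^2$ measurements, and its design matrix satisfies $V\succeq A(w)$.

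Put $b(\eta)=(\sqrt d+\sqrt{2\log(1/\eta)})^2$. By Gaussian concentration, the estimate satisfies $\|\hat\theta-\theta_*\|_V^2\le b(\eta)$ with probability at least $1-\eta$.

> **Algorithm 4:** Fixed confidence $\delta\le1/4$
>
> For $k=0,1,\dots$, put $n_k=\frac{(1+\epsilon)^k}{\log(1/\delta)}$, $\delta_k=\frac{\delta}{4(k+1)^2}$ and $\beta_k=\max\Big\{\frac{(1+2\epsilon)b(\delta_k)}{(1-3\epsilon)^2},\frac{b(\epsilon^2)}{\epsilon^2}\Big\}$. Then:
> 1. $\tilde\theta\leftarrow\mathrm{PULL}(n_kd\,b(\epsilon^2)\epsilon^{-2}\lambda^G)$.
> 2. $w\leftarrow\mathrm{DESIGN}(\tilde\theta,n_k,\epsilon^2)$. On FAIL go to the next $k$.
> 3. $\hat\theta\leftarrow\mathrm{PULL}(\beta_kw)$.
> 4. If $\mathrm{CHECK}(\hat\theta,A(w)/(1-3\epsilon)^2,3M,\min\{\delta_k,\epsilon^2\})$ passes, stop and output $z_{\hat\theta}$.

> **Algorithm 5:** Fixed horizon $T$
> 1. $\tilde\theta\leftarrow\mathrm{PULL}(\epsilon T\lambda^G)$.
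> 2. For $n=(1+\epsilon)^k/T\le T$, $k=0,1,\dots$, run $\mathrm{DESIGN}(\tilde\theta,n,\eta)$ until it returns some $w$. Here $\eta$ is $T^{-2}$ divided by the number of such $n$. If every run fails, take $w=\lambda^G$.
> 3. Run $\mathrm{PULL}((1-2\epsilon)Tw/|w|)$.
> 4. Return the flat-prior posterior $\pi_T=\mathcal N(\hat\theta,V^{-1})$ computed from all measurements.

### 3.1 Theoretical Guarantees

Both guarantees hold for every instance and every choice of $m$.

**Theorem 3.** Algorithm 4 is $\delta$-correct. With $\Lambda=\log\big(\epsilon^{-1}(2+\log(1/\delta)/\tau(m))\big)$,
$$\mathbb EN\le(1+C\epsilon)\frac{\log(1/\delta)}{\tau(m)}+\frac{Cd^2\Lambda}{\epsilon^3}\Big(1+\frac1{\tau(m)}\Big),$$
$$\mathbb EQ\le m\log(1/\delta)\cdot\mathrm{poly}(d,1/\epsilon,\log m,\log|\mathcal X|,\Lambda).$$

**Theorem 4.** Algorithm 5 makes at most $m\cdot\mathrm{poly}(d,1/\epsilon,\log m,\log|\mathcal X|,\log T)$ calls. Suppose that
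$$T\ge C\tau(m)+Cd^2\epsilon^{-3}\big(1+1/\tau(m)\big)\log T\quad\text{and}\quad T\ge2.$$
Then it takes at most $T$ measurements, and with probability at least $1-3/T^2$,
$$\pi_T(\Theta^c_{z_*})\le e^{-(1-C\epsilon)\tau(m)T}.$$

In both theorems the number of arithmetic operations obeys the same bound as the number of calls, times $\mathrm{poly}(d,|\mathcal X|)$. Letting $m$ grow and $\epsilon$ shrink removes both inputs.

**Corollary 1.** The following hold on every instance.

(a) With $m=2+\log(1/\delta)$ and $\epsilon=\min\{1/30,\log^{-1/4}(1/\delta)\}$, Algorithm 4 has $\limsup_{\delta\to0}\mathbb EN/\log(1/\delta)\le1/\tau^*$. Its expected number of calls is polynomial in $\log(1/\delta)$.

(b) Restart Algorithm 5 with $T=2^i$, $m=i$ and $\epsilon=1/i$ for $i\ge30$. Then $-\frac1T\log\pi_T(\Theta^c_{z_*})\to\tau^*$ almost surely. The number of calls is polynomial in $\log T$.

*Proof sketch.* Since $h_\theta$ is subadditive, a particle at any position has at most $e\max_tF(t)$ descendants in expectation. The final population therefore has second moment $O(J\max_tF(t)^2)$. As long as $F=O(M)$, polynomially many runs of size about $M$ estimate $F$ and the gains on the scale $M$. CHECK halts before $F$ leaves this range.

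If CHECK passes, (2) certifies the allocation. Otherwise it has found a time at which $F\ge2M$, whereas the unknown good allocation has $F\le M$ there. By convexity, the gains favor the good allocation by a constant margin. Exponential weights can suffer such a margin fewer than $I$ times. The full proof is in Appendix C.

**Remark: How the bounds match.** Proposition 1(a) gives $\tau(m^2)\le C\tau(m)$. So once $m$ exceeds the other factors in the bound on $Q$, the leading term of Theorem 3 matches Theorem 1 up to a universal constant. Theorem 2 shows that the factor $m$ in Theorem 3 cannot be replaced by $m^{1-a}$ for any fixed $a>0$. Theorem 1 enlarges the arm set, and we do not claim that $\tau(m)$ is a barrier on the original $\mathcal Z$ itself.

**Remark: The parameter space.** We need no bound on $\theta_*$. If $\theta_*$ is known to lie in a smaller set, as in the main theorem of [18], our guarantees remain valid but do not exploit that knowledge.

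## 4 Related Work

**Pure Exploration Linear Bandits.** The problem and its complexity originate in [22, 10]. Our use of a no-regret learner over measurements follows Degenne et al. [8] and Li et al. [18]. The separation of exploration from verification in Algorithm 4 follows Karnin [13]. The posterior criterion in Theorem 4 is due to Russo [21].

**Oracle Based Approaches.** For combinatorial bandits, Katz-Samuels et al. [14] use an argmax oracle to obtain sample complexity $(\rho^*+\gamma^*)\log(1/\delta)$, up to logarithmic factors and lower-order terms. They ask whether the product of $\gamma^*$ and $\log(1/\delta)$ is necessary. Theorems 1 and 3 identify the coefficient of $\log(1/\delta)$ as $\rho^*+\gamma^*/\log m$, for arbitrary $\mathcal X$ and in the sense of the first remark above. They also conjecture that their Gaussian-width design objective is convex for general $\mathcal X$, which follows from Lemma 6. Other methods use stronger oracles [6] or list the neighbors of the leader [11]. Tzeng et al. [23] study efficient algorithms under semi-bandit feedback.

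**Posterior Sampling Methods.** The closest works are [18] and the stopping rules of Wang and Zhu [24] and Kone et al. [17]. Those rules wait until many independent draws from an inflated posterior agree. Wang and Zhu trade draws against measurements, relative to a gap-based complexity that can exceed $\rho^*$. The calibration of Kone et al. uses more than $1/\delta$ draws. Corollary 1(a) reduces this to a polynomial in $\log(1/\delta)$.

**Rare Events and Oracle Lower Bounds.** Splitting goes back to Kahn and Harris [12]. Related branching schemes are analyzed in [1], and selection by increments of a potential appears in Del Moral and Garnier [9]. Dean and Dupuis [7] characterize when the population grows subexponentially. What we add is a finite bound in terms of the prefactor, and its use inside a search over allocations. Importance sampling for a union of halfspaces [20] requires the list of halfspaces. Hiding a cap from a bounded number of queries is a classical device [3, 4, 19]. We combine it with the change of measure of [15], and in Theorem 1 we shape the hidden cap using the optimality conditions of a design problem.

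## 5 Conclusion

Gaussian sampling and an argmax oracle attain the exponent of any fixed allocation, at a cost essentially linear in the prefactor of its error curve. Optimal exploration is thus possible in polynomial time whenever that prefactor is polynomial. The result is theoretical: our polynomials have high degree, and we report no experiments. We also enumerate $\mathcal X$, as PEPS does. Lowering the degree and exploiting a constrained parameter space remain open.

## A Notations and general description

In Appendices C and D we fix
$$\tau=(1-\epsilon)\tau(m),\qquad n^*=\frac1{2\tau(1-\epsilon)^3}.$$
Proposition 1(a) gives $\tau(m)>0$. We also fix an allocation $\lambda^\circ$ with $A(\lambda^\circ)\succ0$ and $\mathrm{err}_{\lambda^\circ}(T)\le me^{-\tau T}$ for all $T>0$.

We call $\theta$ **$n$-accurate** if $nd\,\|\theta-\theta_*\|^2_{A(\lambda^G)}\le\epsilon^2$. By (1), this implies $\|\theta-\theta_*\|_{A(w)}\le\epsilon$ whenever $|w|\le n$. The **work** of a run of SPLIT is the number of calls plus the number of particles created.

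Appendix B proves the lower bounds. Appendix C derives the upper bounds from guarantees on the three subroutines, and then proves those guarantees. Appendix D contains the analytic lemmas and the proof of Proposition 1. It does not rely on B or C.

## B Proof of Theorems 1 and 2

**Lemma 1 (Hidden arm).** Consider a $\delta$-correct algorithm and an instance $(\mathcal X,\mathcal Z,\theta_*)$. Let $(z,\theta')$ be a random pair, independent of the algorithm, such that:

1. for each fixed $q$, $\mathbb P(z^\top q>\max_{z'\in\mathcal Z}z'^\top q)\le p$;
2. $\mathbb P((z-z_*)^\top\theta'>0)\ge1-p'$;
3. $\mathbb E(x^\top(\theta'-\theta_*))^2\le\sigma^2$ for all $x\in\mathcal X$.

Then, on this instance,
$$\tfrac12\sigma^2\,\mathbb EN\ge(1-\delta-p'-p\,\mathbb EQ)\log(1/\delta)-\log2.$$

*Proof.* We may assume that $\mathbb EN$ and $\mathbb EQ$ are finite. Let $\mathbb P_\theta$ be the law of the run with the oracle of $\mathcal Z$ and measurements from $\theta$. Fix $(z,\theta')$ with $(z-z_*)^\top\theta'>0$. Let $\mathcal E_z$ be the event that the algorithm outputs $z_*$ and makes no call at which $z$ strictly beats all of $\mathcal Z$.

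Extend the oracle to $\mathcal Z\cup\{z\}$ by changing its answer only at such calls. On $\mathcal E_z$ the runs with the two oracles coincide. Since $z_*$ is wrong for $(\mathcal Z\cup\{z\},\theta')$, we get $\mathbb P_{\theta'}(\mathcal E_z)\le\delta$. Let $N_x$ count the measurements of $x$, and let $\mathrm{kl}$ be the binary relative entropy. The change-of-measure inequality [15, Lemma 1] gives
$$\tfrac12\sum_x\mathbb E_{\theta_*}[N_x]\,(x^\top(\theta'-\theta_*))^2\ge\mathrm{kl}\big(\mathbb P_{\theta_*}(\mathcal E_z),\mathbb P_{\theta'}(\mathcal E_z)\big)\ge\mathbb P_{\theta_*}(\mathcal E_z)\log\tfrac1\delta-\log2.$$
If $\theta'$ has several best arms, the inequality between the outer terms follows by perturbing $\theta'$.

Now average over $(z,\theta')$. By condition 1, the average of $\mathbb P_{\theta_*}(\mathcal E_z)$ is at least $1-\delta-p\,\mathbb EQ$. Discarding the pairs with $(z-z_*)^\top\theta'\le0$ costs at most $p'$. ∎

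### B.1 Proof of Theorem 1

Every $\delta$-correct algorithm has $\mathbb EN\ge\rho^*\log(1/(2.4\delta))$ [10], and adding arms only increases $\rho^*$ and $\gamma^*$. By Proposition 1(a), it suffices to find $\mathcal Z'$ that increases $\rho^*$ and $\gamma^*$ by at most constant factors and forces $\mathbb EN\ge c\gamma^*\log(1/\delta)/\log m$.

**Step 1: optimality conditions.** Write $h=h_{\theta_*}$ and $\omega(A)=\mathbb Eh(A^{-1/2}g)$. By Jensen's inequality, $\omega$ is nonincreasing in $A$. Let $\bar\lambda=(\lambda_1+\lambda^G)/2$ minimize $\omega(A(\cdot))$ among allocations of this form. Then $n=\omega(A(\bar\lambda))^2$ lies in $[\gamma^*,2\gamma^*]$. If $n<2048\rho^*$, we can take $\mathcal Z'=\mathcal Z$. So assume that $s:=8\rho^*/n\le1/256$.

Change coordinates, acting dually on arms and parameters, so that $nA(\bar\lambda)=I_d$. Then $\mathbb Eh(g)=1$. By Lemma 6,
$$H=\mathbb E[h(g)(gg^\top-I_d)]=\mathbb E[\nabla h(g)g^\top]\succeq0.$$
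Homogeneity of $h$ gives $\operatorname{tr}H=1$. Differentiating the Gaussian density shows that the gradient of $\omega$ at $I_d$ is $-H/2$. Optimality of $\lambda_1$ therefore gives, for all $x\in\mathcal X$,
$$x^\top Hx\le\operatorname{tr}(HA(\lambda_1))\le2\operatorname{tr}(HA(\bar\lambda))=2/n.\tag{3}$$

**Step 2: small eigenvalues carry half of the trace.** By definition of $\rho^*$, there is $w^*$ with $|w^*|=\rho^*$ and $h(v)\le\|v\|_{A(w^*)}$ for all $v$. Let $P$ project onto the eigenspaces of $H$ with eigenvalue above $s$, so that $P\preceq H/s$. Using $\nabla h(g)^\top v\le h(v)$ and (3),
$$\operatorname{tr}(PH)\le\mathbb Eh(Pg)\le\sqrt{\operatorname{tr}(PA(w^*))}\le\sqrt{2\rho^*/(ns)}=\tfrac12.$$
Put $H_1=H(I_d-P)$. Let $y_0$ be any one of the vectors $y_z$, so $y_0^\top\theta_*=-1$. Let $\Pi$ project onto the orthogonal complement of $H_1^{1/2}\theta_*$ and $H_1^{1/2}y_0$. Define $\Gamma=(H_1^{1/2}\Pi H_1^{1/2})^{1/2}$. Then
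$$\Gamma\theta_*=\Gamma y_0=0,\qquad\Gamma^2\preceq H,\qquad\Gamma^2\preceq sI_d,\qquad\tfrac14\le\tfrac12-2s\le\operatorname{tr}\Gamma^2\le1.$$

**Step 3: the enlarged instance.** Let $\mathcal U$ be a finite set of unit vectors with $\max_{u\in\mathcal U}u^\top v\ge\|v\|/2$ for all $v$. Set
$$\mathcal Z'=\mathcal Z\cup\{z_*+y_0+\Gamma u:u\in\mathcal U\}.$$
The new arms have gap $1$, so $z_*$ stays optimal. The function $h'$ of the new instance satisfies
$$h(v)\le h'(v)\le h(v)+\|\Gamma v\|\le2\|v\|_{A(w^*)+sI_d}.$$
Hence the new $\rho^*$ is at most $4(\rho^*+sn)=36\rho^*$. Also $\mathbb Eh'(g)\le2$, so the new $\gamma^*$ is at most $4n\le8\gamma^*$. Together with $h\le h'$, this proves part 1.

**Step 4: the hidden arm.** Put $a=(8\log(8m))^{-1/2}$ and
$$z=z_*+y_0+a\Gamma g,\qquad\theta'=\theta_*+(8/a)\Gamma g.$$
We check the three conditions of Lemma 1 for $\mathcal Z'$.

1. If $z$ strictly beats $\mathcal Z'$ at $q$, then $a\,g^\top\Gamma q>\|\Gamma q\|/2$. This has probability at most $p=e^{-1/(8a^2)}=1/(8m)$.
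2. We have $(z-z_*)^\top\theta'=-1+8\|\Gamma g\|^2$. The variance of $\|\Gamma g\|^2$ is at most $2s\operatorname{tr}\Gamma^2$. By Chebyshev's inequality, $\mathbb P(\|\Gamma g\|^2\le1/8)\le32s\le1/8=p'$.
3. By (3), we may take $\sigma^2=1024\log(8m)/n$.

For $\delta\le1/16$ and $\mathbb EQ\le m$, the lemma yields
$$\frac{512\log(8m)}{n}\,\mathbb EN\ge\frac7{16}\log(1/\delta).$$
Since $n\ge\gamma^*$, part 2 follows. ∎

### B.2 Proof of Theorem 2

Write $k=d-1$ and $\mathbb R^d=\mathbb R\times\mathbb R^k$. Take a finite set $\mathcal U$ of unit vectors in $\mathbb R^k$ with $\max_{u\in\mathcal U}u^\top v\ge(1-\epsilon)\|v\|$ for all $v$. Let
$$\theta_*=(1,0),\qquad\mathcal Z=\{0\}\cup\{(-1,u):u\in\mathcal U\},$$
so that $z_*=0$. Define $a\in(0,1/2]$ by $m=(1-a)^{-k/2}$.

Let $\lambda$ give weight $\epsilon$ to the first coordinate and $(1-\epsilon)/k$ to each of the others. An error requires noise at most $-\epsilon$ in the first coordinate, or noise of norm at least $1-\epsilon$ in the rest. Chernoff's bound gives $\mathbb P(\chi^2_k\ge t)\le(1-a)^{-k/2}e^{-at/2}$, so
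$$\mathrm{err}_\lambda(T)\le e^{-\epsilon^3T/2}+m\,e^{-a(1-\epsilon)^3T/(2k)}.$$
Since $k\ge\epsilon^{-3}$, we get $\tau(2m)\ge a(1-\epsilon)^3/(2k)$.

Let $r^2=a(1-10\epsilon)$ and let $u$ be uniform on the unit sphere of $\mathbb R^k$. Apply Lemma 1 with
$$z=(-1,u/r),\qquad\theta'=(1,(1+\epsilon)ru).$$
Here $p'=0$ and $\sigma^2=(1+\epsilon)^2r^2/k$. For $z$ to win at a call $(q_0,q)$, we need $u^\top q>(1-\epsilon)r\|q\|$.

For $t^2\le1/2$, the cap $\{u_1\ge t\}$ has measure at most $(1-t^2)^{k/2}$. Indeed, its convex hull with the origin lies in the ball of radius $\sqrt{1-t^2}$ about $te_1$ [2]. So we may take
$$p=(1-a(1-12\epsilon))^{k/2}\le\big((1-a)e^{24\epsilon a}\big)^{k/2}\le m^{-(1-24\epsilon)}.$$
Our assumption on $\delta$ gives $\delta\le\epsilon$ and $\log2\le\epsilon\log(1/\delta)$. If $\mathbb EQ<\epsilon m^{1-24\epsilon}$, the lemma therefore yields
$$\frac{\mathbb EN}{\log(1/\delta)}\ge\frac{2k(1-3\epsilon)}{a(1+\epsilon)^2(1-10\epsilon)}>\frac{2k(1+\epsilon)}{a(1-\epsilon)^3}\ge\frac{1+\epsilon}{\tau(2m)}.$$
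The strict inequality uses $(1-3\epsilon)(1-\epsilon)^3/(1+\epsilon)^3\ge1-9\epsilon$. This contradicts the assumed bound on $\mathbb EN$. ∎

## C Proof of the Main Theorems

We use the following two guarantees, proved in C.3 and C.4. In both, $\theta$ is any parameter with a unique best arm.

**Lemma 2 (DESIGN).** $\mathrm{DESIGN}(\theta,n,\eta)$ makes at most $m\log(2/\eta)\cdot\mathrm{poly}(d,1/\epsilon,\log m,\log|\mathcal X|)$ calls. With probability at least $1-\eta$, both of the following hold.

1. If it returns $w$, then $|w|=n$, $R_\theta(A(w))^2\le1+\epsilon$, and $F_{\theta,A(w)}(j\kappa)\le4M$ for all $j\le J$.
2. If $n\ge n^*$ and $\theta$ is $n$-accurate, it does not fail.

**Lemma 3 (CHECK).** Let $A\succ0$ and $\mu\in\{M,3M\}$. $\mathrm{CHECK}(\theta,A,\mu,\eta)$ obeys the same bound on calls. It aborts only if $R_\theta(A)\ge D$. With probability at least $1-\eta$, both of the following hold.

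1. If it passes, then $F_{\theta,A}(j\kappa)\le4\mu$ for all $j\le J$, and $R_\theta(A)^2\le1+\epsilon$.
2. If it returns gains at time $t=j\kappa$, then $F_{\theta,A}(t)\ge2\mu$, and for all $x\in\mathcal X$,
$$|\hat G_x-G_x(t)|\le\mu\|x\|^2_{A^{-1}}/D^2,\qquad|\hat G_x|\le7K\mu\|x\|^2_{A^{-1}}.$$

### C.1 Proof of Theorem 3

**Correctness.** Consider an epoch $k$ that reaches step 3, and put $A'=A(w)/(1-3\epsilon)^2$. The batch in step 3 is fresh. So with probability at least $1-\delta_k$,
$$\|\hat\theta-\theta_*\|^2_{A'}\le\frac{b(\delta_k)}{\beta_k(1-3\epsilon)^2}\le\frac1{1+2\epsilon}.$$
Except with further probability $\delta_k$, a pass in step 4 implies $R_{\hat\theta}(A')^2\le1+\epsilon$. Lemma 5(b) then gives $z_{\hat\theta}=z_*$. The total error probability is at most $\sum_k2\delta_k\le\delta$.

**One epoch.** Conditionally on earlier epochs, with probability at least $1-4\epsilon^2$, each of the following holds whenever the corresponding step is executed:

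- $\tilde\theta$ is $n_k$-accurate;
- the conclusions of Lemma 2 hold in step 2;
- $\|\hat\theta-\theta_*\|_{A(w)}\le\epsilon$;
- the conclusions of Lemma 3 hold in step 4.

Suppose they hold and step 2 returns $w$. Then
$$R_{\tilde\theta}(A(w))\,\|\hat\theta-\tilde\theta\|_{A(w)}\le2\epsilon\sqrt{1+\epsilon}\le3\epsilon.$$
Lemma 5(b) gives $R_{\hat\theta}(A')\le\sqrt{1+\epsilon}<D$ and $F_{\hat\theta,A'}(j\kappa)\le4M<2\cdot3M$ for all $j\le J$. Step 4 can neither abort nor return gains, so it passes.

Thus an epoch executes step 3 without stopping with probability at most $4\epsilon^2$. By Lemma 2(2), an epoch with $n_k\ge n^*$ stops with probability at least $1-4\epsilon^2$.

**Summing over epochs.** Let $k_*$ be the first index with $n_{k_*}\ge n^*$. Then
$$k_*+1\le C\Lambda/\epsilon,\qquad n_{k_*}\le(1+\epsilon)n^*+n_0,\qquad\sum_{k\le k_*}n_k\le2n_{k_*}/\epsilon.$$
Epoch $k_*+i$ is reached with probability at most $(4\epsilon^2)^i$.

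Step 3 costs at most $c_k=\beta_kn_k+d^2$ measurements. Since $\log(1/\delta_{k+1})\le\frac32\log(1/\delta_k)$, we have $c_k\le c_{k+1}\le2c_k$. The expected total cost of step 3 is therefore at most
$$c_{k_*}+4\epsilon^2\sum_{k\le k_*}c_k+c_{k_*}\sum_{i\ge1}(8\epsilon^2)^i\le(1+C\epsilon)\beta_{k_*}n_{k_*}+Cd^2\Lambda.$$
In the same way, step 1 costs at most $Cn_{k_*}d\,b(\epsilon^2)/\epsilon^3+Cd^2\Lambda/\epsilon$ in expectation.

We have $b(\eta)\le2(1+\epsilon)\log(1/\eta)+(1+1/\epsilon)d$ and $b(\epsilon^2)\le Cd\Lambda$. Hence
$$\beta_{k_*}\le2(1+C\epsilon)\log(1/\delta)+Cd\Lambda/\epsilon^2.$$
Substituting $n^*\le(1+C\epsilon)/(2\tau(m))$ and $n_0=1/\log(1/\delta)$ gives the bound on $\mathbb EN$.

By Lemmas 2 and 3, epoch $k$ makes at most $m\log((k+2)/\delta)\cdot\mathrm{poly}(d,1/\epsilon,\log m,\log|\mathcal X|)$ calls. The same summation bounds $\mathbb EQ$. ∎

### C.2 Proof of Theorem 4 and Corollary 1

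There are $O(\epsilon^{-1}\log T)$ runs of DESIGN, which gives the bound on calls. The number of measurements is at most $(1-\epsilon)T+2d^2\le T$.

Put $b=b(T^{-2})\le Cd\log T$. For batch $i\in\{1,2\}$, let $V_i$ be its design matrix and $\zeta_i$ its sum of measurement vectors weighted by their noise. With probability at least $1-3/T^2$, we have $\|\zeta_i\|^2_{V_i^{-1}}\le b$ for both batches, and every run of DESIGN satisfies the conclusions of Lemma 2. Work on this event.

By the assumption on $T$, the grid contains a point of $[n^*,(1+\epsilon)n^*]$, and $\tilde\theta$ is $(1+\epsilon)n^*$-accurate. So step 2 returns $w$ with
$$|w|\le(1+\epsilon)n^*,\qquad R_{\tilde\theta}(A(w))^2\le1+\epsilon,\qquad\|\tilde\theta-\theta_*\|_{A(w)}\le\epsilon.$$
Lemma 5(b) gives $R_{\theta_*}(A(w))\le1+C\epsilon$. Also $V=V_1+V_2\succeq(1-2\epsilon)TA(w)/|w|$. Hence the $\|\cdot\|_V$-distance $r$ from $\theta_*$ to $\Theta^c_{z_*}$ satisfies
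$$r\ge(1-C\epsilon)\sqrt{2\tau(m)T}.$$
By the Cauchy–Schwarz inequality,
$$\|\hat\theta-\theta_*\|_V^2=\|\zeta_1+\zeta_2\|^2_{V^{-1}}\le\|\zeta_1\|^2_{V_1^{-1}}+\|\zeta_2\|^2_{V_2^{-1}}\le2b.$$
The assumption on $T$ also gives $\sqrt{2b}+\sqrt d\le\epsilon\sqrt{\tau(m)T}$. Therefore
$$\pi_T(\Theta^c_{z_*})\le\mathbb P\big(\|g\|\ge r-\sqrt{2b}\big)\le e^{-(r-\sqrt{2b}-\sqrt d)_+^2/2}\le e^{-(1-C\epsilon)\tau(m)T}.$$
This proves Theorem 4.

For the corollary, Proposition 1(b) gives $\tau(m)=\tau^*$ for all large $m$. Part (a) then follows by substitution in Theorem 3. For part (b), the Borel–Cantelli lemma shows that the event above holds for all large $i$, so the lower limit is at least $\tau^*$. Conversely, $r\le\sqrt{2\tau^*T}$ by definition of $\tau^*$. So $\Theta^c_{z_*}$ contains a halfspace within $\|\cdot\|_V$-distance $\sqrt{2\tau^*T}+\sqrt{2b}$ of $\hat\theta$. That halfspace has posterior mass at least $e^{-(1+o(1))\tau^*T}$. ∎

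### C.3 Guarantees on the max-learner

*Proof of Lemma 2.* There are at most $I$ runs of CHECK, which gives the bound on calls. With probability at least $1-\eta$, all of them satisfy the conclusions of Lemma 3. Part 1 is then immediate.

For part 2, let $w^\circ=n((1-\epsilon)\lambda^\circ+\epsilon\lambda^G)$ and $A_0=(1-\epsilon)^2A(w^\circ)$. Since $n\ge n^*$, we have $A_0\succeq A(\lambda^\circ)/(2\tau)$. By Lemma 5(a) and (c), $R_{\theta_*}(A_0)\le1$ and $F_{\theta_*,A_0}\le M$ on $[0,S]$. Accuracy gives $\|\theta-\theta_*\|_{A_0}\le\epsilon$. So Lemma 5(b) yields
$$R_\theta(A(w^\circ))\le1,\qquad F_{\theta,A(w^\circ)}(t)\le M\quad\text{for }t\le S.$$

Let $w$ be any iterate, built from $\lambda$. Since $w\ge\epsilon n\lambda^G$, inequality (1) gives $A(w^\circ)\preceq(d/\epsilon)A(w)$. Thus $R_\theta(A(w))\le\sqrt{d/\epsilon}<D$, and CHECK never aborts. For the same reason, $n\|x\|^2_{A(w)^{-1}}\le d/\epsilon=D^2/4$.

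Suppose CHECK returns gains at time $t$, and put $u_x=n\hat G_x/M$. Lemma 3 gives $|u_x|\le L$ and $|u_x-nG_x(t)/M|\le1/4$. Lemma 6, applied to $\varphi(v)=e^{\sqrt t\,h_\theta(v)-t/2}$, gives
$$\sum_x(w^\circ_x-w_x)G_x(t)\ge2\big(F_{\theta,A(w)}(t)-F_{\theta,A(w^\circ)}(t)\big)\ge2M.$$
Now $w^\circ-w=n(1-\epsilon)(\lambda^\circ-\lambda)$ and $\|\lambda^\circ-\lambda\|_1\le2$. It follows that
$$\langle\lambda^\circ-\lambda,u\rangle\ge2-\tfrac12=\tfrac32.$$
Exponential weights with step $L^{-2}$ and gains in $[-L,L]$ has regret at most $L^2\log|\mathcal X|+I/2$ over $I$ rounds [5, Theorem 2.2]. If all $I$ runs returned gains, we would get $I\le L^2\log|\mathcal X|$, contrary to the choice of $I$. So some run passes. ∎

### C.4 Guarantees on the particle system

Fix $\theta$ and $A$, and write $h=h_\theta$ and $F=F_{\theta,A}$. If $R_\theta(A)<D$, then $h(\pm A^{-1/2}e_i)<D$ for all $i$, and step 1 of CHECK does not abort.

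Conversely, suppose that it does not abort. Then $h(\pm A^{-1/2}e_i)\le D$ for all $i$. By subadditivity, a step $\xi=\sqrt\kappa A^{-1/2}g$ satisfies
$$h(\pm\xi)\le D\sqrt\kappa\,\|g\|_1\le\frac{\|g\|_1}{4d},\qquad\mathbb Ee^{2h(\xi)}\le\mathbb Ee^{|g_1|/2}\le2.\tag{4}$$

**Lemma 4 (SPLIT).** Assume (4). Let $1\le j\le J$, $t=j\kappa$ and $\bar F=\max_{0\le i\le j}F(i\kappa)$. For every measurable $f$ with $|f|\le1$,
$$\mathbb EY(f)=\mathbb E\big[f(B_t)e^{h(B_t)-t/2}\big],\qquad\mathbb EY(f)^2\le320\,j\bar F^2.$$
The expected work is at most $14j\bar F$.

*Proof.* **Mean.** Condition on $U$. The factors $W$ telescope along each line of descent, and $\ell(0)=U$. Hence
$$\mathbb E[Y(f)\mid U]=\frac1{e-1}\,\mathbb E\big[f(B_t)e^{\ell(B_t)-t/2}\mid U\big].$$
For fixed $v$, the difference $\ell(v)-h(v)$ is uniform on $(0,1]$. So $\mathbb Ee^{\ell(v)}=(e-1)e^{h(v)}$, which proves the first claim.

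**Second moment.** Keep $U$ fixed. A particle at $v$ in generation $i$ has, in expectation,
$$\psi_i(v)=\mathbb E\exp\big(\ell(v+B_{(j-i)\kappa})-\ell(v)-(j-i)\kappa/2\big)$$
descendants in generation $j$. From $h\le\ell\le h+1$ and subadditivity,
$$\psi_i(v)\le e\bar F\quad\text{for all }i\text{ and }v.\tag{5}$$
The sums $\Psi_i=\sum_{v\in P_i}\psi_i(v)$ form a martingale with $\Psi_0\le e\bar F$ and $\Psi_j=|P_j|$.

A particle $v\in P_i$ contributes $\nu\,\psi_{i+1}(v')$ to $\Psi_{i+1}$. Subadditivity gives $W\le e^{1+h(\xi)}$. With $B\sim\mathcal N(0,(j-i-1)\kappa A^{-1})$ independent of $\xi$, it also gives
$$W\psi_{i+1}(v')\le e^{1+h(\xi)}\,\mathbb E_B\,e^{h(v+B)-\ell(v)-(j-i)\kappa/2}\le e^{1+h(\xi)}\psi_i(v).$$
For the last inequality, add an independent centered step to $B$, apply Jensen's inequality to the convex function $e^h$, and use $h\le\ell$.

By (4), we obtain $\mathbb E[W^2\psi_{i+1}(v')]\le2e^2\psi_i(v)$. Since $\mathbb E[\nu^2\mid\xi]\le W^2+W$, the bound (5) yields
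$$\mathbb E\big[(\nu\,\psi_{i+1}(v'))^2\big]\le e\bar F\,(2e^2+1)\,\psi_i(v).$$
Particles evolve independently, and $\mathbb E\Psi_i=\Psi_0\le e\bar F$. So each martingale increment has variance at most $e^2(2e^2+1)\bar F^2\le117\bar F^2$. Thus $\mathbb E|P_j|^2\le125j\bar F^2$. The second claim follows from $|Y(f)|\le\frac e{e-1}|P_j|$.

**Work.** The argument for (5) shows that each generation has expected size at most $e\bar F$. A move uses at most $\max\{h(\xi),h(-\xi)\}+3$ calls, which is at most $4$ in expectation by (4). The expected work is therefore at most $5ej\bar F\le14j\bar F$. ∎

**The estimates used by CHECK.** At time $t=j\kappa$, consider the functions $f_0=1$ and
$$f_x(v)=\frac1K\Big(\min\Big\{\frac{(x^\top v)^2}{t\|x\|^2_{A^{-1}}},K\Big\}-1\Big),\qquad x\in\mathcal X.$$
All are bounded by $1$ in absolute value. Put $\alpha=1/(2KD^2)$ and $n_{\rm run}=\lceil10^5J/\alpha^2\rceil$.

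Run $\lceil8\log((|\mathcal X|+1)J/\eta)\rceil$ batches, each consisting of $n_{\rm run}$ independent runs of SPLIT. A batch reports the average of $Y(f)$ for each of these functions $f$. If its work would exceed $10^3J\mu\,n_{\rm run}$, it is abandoned and reports zeros. Let $\hat Y(f)$ be the median of the reports, and set
$$\hat F=\hat Y(f_0),\qquad\hat G_x=K\|x\|^2_{A^{-1}}\hat Y(f_x).$$

*Proof of Lemma 3.* The cap on work gives the bound on calls. The claim about aborting was proved above, so assume (4).

Let $j_0$ be the first index with $F(j_0\kappa)>4\mu$, or $J$ if there is none. Subadditivity and (4) give $F((i+1)\kappa)\le\sqrt2\,F(i\kappa)$, and $F(0)=1$. So $\bar F\le6\mu$ for every $j\le j_0$.

Fix such a $j$ and one function $f$. By Lemma 4 and the inequalities of Chebyshev and Markov, a batch is completed and is accurate to within $\alpha\mu$ with probability at least $3/4$. Hoeffding's inequality for the medians and a union bound show that, with probability at least $1-\eta$,
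$$|\hat Y(f)-\mathbb EY(f)|\le\alpha\mu\quad\text{for all these }f\text{ and all }j\le j_0.$$
On this event CHECK halts by index $j_0$. It passes only if $F(j\kappa)\le4\mu$ for all $j\le J$, and it returns gains at time $t$ only if $F(t)\ge2\mu$.

In case of a pass, (2) at $t=S$ gives $R_\theta(A)^2\le1+2\log(12M)/S$. Put $a=\log(48m/\epsilon)$, so that $S=4a/\epsilon$ and $\log S\le2a$. Then
$$2\log(12M)=2\log(48m)+\log S\le4a=\epsilon S.$$
This proves part 1.

For part 2, the variable $\chi=x^\top B_t/(\sqrt t\,\|x\|_{A^{-1}})$ is standard normal. From $\mathbb P(\chi^2>s)\le e^{-s/2}$ we get $\mathbb E(\chi^2-K)_+^2\le8e^{-K/2}$. Subadditivity and (4) give $\mathbb Ee^{2h(B_t)}\le2^J$. By the Cauchy–Schwarz inequality, the bias from clipping is at most
$$\mathbb E\big[e^{h(B_t)}(\chi^2-K)_+\big]\le3\cdot2^{J/2}e^{-K/4}\le3e^{-J}\le\frac1{2D^2}.$$
The sampling error is at most $K\alpha\mu=\mu/(2D^2)$. Adding the two and multiplying by $\|x\|^2_{A^{-1}}$ bounds $|\hat G_x-G_x(t)|$. Finally, $|\hat Y(f_x)|\le F(t)+\alpha\mu\le7\mu$. ∎

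## D Technical Lemmas

**Lemma 5.** Let $\theta$ have a unique best arm and let $A\succ0$.

(a) If $A'\succeq A$, then $R_\theta(A')\le R_\theta(A)$ and $F_{\theta,A'}\le F_{\theta,A}$.

(b) If $R_\theta(A)\|\theta'-\theta\|_A\le a<1$, then $\theta'$ has the same unique best arm. With $A'=A/(1-a)^2$, we have $R_{\theta'}(A')\le R_\theta(A)$ and $F_{\theta',A'}\le F_{\theta,A}$.

(c) For $A^\circ=A(\lambda^\circ)/(2\tau)$, we have $R_{\theta_*}(A^\circ)\le1$ and $F_{\theta_*,A^\circ}(t)\le1+m\sqrt{2\pi t}$. The last quantity is at most $M$ for $t\le S$.

*Proof.* (a) We have $A'^{-1}\preceq A^{-1}$, which gives the claim on $R_\theta$. A Gaussian with covariance $tA^{-1}$ is one with covariance $tA'^{-1}$ plus an independent centered Gaussian. Apply Jensen's inequality to $e^{h_\theta}$.

(b) Passing from $\theta$ to $\theta'$ multiplies the gap of $z$ by $1-y_z^\top(\theta'-\theta)\ge1-a$. So $h_{\theta'}\le h_\theta/(1-a)$, and the rescaling of $A$ cancels this factor.

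(c) Let $X=h_{\theta_*}((A^\circ)^{-1/2}g)$. For $s>0$ we have $\mathbb P(X\ge s)=\mathrm{err}_{\lambda^\circ}(s^2/(2\tau))\le me^{-s^2/2}$. Hence
$$\mathbb Ee^{\sqrt tX}\le1+m\int_0^\infty\sqrt t\,e^{\sqrt ts-s^2/2}\,ds\le1+m\sqrt{2\pi t}\,e^{t/2}.$$
This gives the bound on $F$. Letting $t\to\infty$ in (2) gives $R_{\theta_*}(A^\circ)\le1$. ∎

**Lemma 6 (Convexity in the precision matrix).** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with at most exponential growth. Then
$$H:=\mathbb E[\varphi(g)(gg^\top-I_d)]=\mathbb E[\nabla\varphi(g)g^\top]\succeq0.$$
Put $\Phi(A)=\mathbb E\varphi(A^{-1/2}g)$. For $A,A'\succ0$ and $v\sim\mathcal N(0,A^{-1})$,
$$\Phi(A')\ge\Phi(A)-\tfrac12\,\mathbb E\Big[\varphi(v)\Big(v^\top(A'-A)v-\operatorname{tr}\big(A^{-1}(A'-A)\big)\Big)\Big].$$
In particular, $\Phi$ is convex.

*Proof.* The function $\varphi$ is locally Lipschitz, and its gradient exists almost everywhere and grows at most exponentially. Gaussian integration by parts gives the identity for $H$. The matrix $H$ is the Hessian at $0$ of the smooth convex function $a\mapsto\mathbb E\varphi(a+g)$, so $H\succeq0$.

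The inequality is invariant under linear changes of variables, so assume $A=I_d$. Convexity of $\varphi$ gives
$$\varphi(A'^{-1/2}g)\ge\varphi(g)+\nabla\varphi(g)^\top(A'^{-1/2}-I_d)g.$$
The scalar inequality $s^{-1/2}-1\ge-(s-1)/2$ gives $A'^{-1/2}-I_d\succeq-(A'-I_d)/2$. Taking expectations and using $H\succeq0$,
$$\Phi(A')\ge\Phi(I_d)+\operatorname{tr}\big(H(A'^{-1/2}-I_d)\big)\ge\Phi(I_d)-\tfrac12\operatorname{tr}\big(H(A'-I_d)\big).$$
This is the claimed inequality. It provides a supporting affine function at every $A$, so $\Phi$ is convex. ∎

**Proof of Proposition 1.** Write $X_\lambda=h_{\theta_*}(A(\lambda)^{-1/2}g)$, so that $\mathrm{err}_\lambda(T)=\mathbb P(X_\lambda^2\ge T)$.

(a) Suppose $\mathrm{err}_\lambda(T)\le me^{-sT}$ for all $T$, where $s>0$. Then
$$\gamma^*\le\mathbb EX_\lambda^2\le\int_0^\infty\min\{1,me^{-sT}\}\,dT=\frac{1+\log m}{s}.$$
Together with $\tau(m)\le\tau^*$, this gives the lower bound on $1/\tau(m)$.

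For the upper bound, let $\lambda$ be the average of an optimal allocation for $\rho^*$ and a nearly optimal one for $\gamma^*$. Then $(\mathbb EX_\lambda)^2\le3\gamma^*$, and $X_\lambda$ is a $\sqrt{2\rho^*}$-Lipschitz function of $g$. For $T\ge12\gamma^*$, Gaussian concentration gives $\mathrm{err}_\lambda(T)\le e^{-T/(16\rho^*)}$. For smaller $T$ we have $1\le me^{-T\log m/(12\gamma^*)}$. Hence
$$\tau(m)\ge\min\Big\{\frac1{16\rho^*},\frac{\log m}{12\gamma^*}\Big\}.$$

For (b) and (c), fix $0<s<\tau^*$. Mixing an optimal allocation with $\lambda^G$ gives $\lambda$ with $A(\lambda)\succ0$ and
$$s_z:=\frac1{2\|y_z\|^2_{A(\lambda)^{-1}}}\ge s\quad\text{for all }z\ne z_*.$$
At budget $T$, arm $z$ ties or beats $z_*$ with probability at most $e^{-s_zT}$.

(b) If some arm ties or beats $z_*$, then so does a neighbor of $z_*$ in $\mathrm{conv}(\mathcal Z)$. A union bound gives $\mathrm{err}_\lambda(T)\le me^{-sT}$. Let $s\uparrow\tau^*$.

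(c) Apply $s_z\ge s$ to an arm of gap at most $r\Delta$ that differs from $z_*$ in coordinate $i$. This gives $1/\lambda_i\le r^2\Delta^2/(2s)$. So an arm at Hamming distance $k$ from $z_*$ has $s_z\ge s\max\{1,k/r^2\}$, and there are at most $d^k$ such arms.

Put $q=de^{-sT/r^2}$. If $q>1/2$, then $\mathrm{err}_\lambda(T)\le1\le(2q)^{r^2}$. Otherwise,
$$\mathrm{err}_\lambda(T)\le r^2d^{r^2}e^{-sT}+\sum_{k>r^2}q^k\le(r^2+1)q^{r^2}\le(2q)^{r^2}.$$
In both cases $\mathrm{err}_\lambda(T)\le(2d)^{r^2}e^{-sT}$. Let $s\uparrow\tau^*$. ∎
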